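# Decision-Focused Sequential Design under a Random Cost Offset: A 1/T Rate without Margin or Realizability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the model may be misspecified, sequential experimental design for predict-then-optimize has worst-case excess risk of order $T^{-1/2}$ after $T$ labels, the same order as passive sampling. We show that this barrier disappears when one Gaussian vector, common to all contexts, is added to the costs. For every polytope, finite pool with known marginal, finite policy class, and cost distribution with bounded second moments, we give a sequential design whose excess risk has expected positive part $\tilde O(1/T)$. Its output may lie outside the class. No margin, gap, or realizability condition is needed. In the worst case this rate is optimal up to logarithms, decision-blind and nonadaptive designs are limited to $T^{-2/3}$, and selection from the class is limited to $T^{-1/2}$. The design can take exponential time. A second design runs in time polynomial in the sizes of the pool and the class. It reaches accuracy $\varepsilon$ with probability $1-\beta$ from $\tilde O(1/\varepsilon)$ labels, with additional polynomial factors in the cost dimension and $1/\beta$.

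## 1 Introduction

In predict-then-optimize, a model forecasts the cost vector of a linear program and is judged by the cost of the resulting decision [2]. When labels are expensive, it is natural to let the optimization problem determine which ones are collected. The basic statistical question is how much this can save.

Wan, Liu, Grigas, and Shen [1] pose this question for a finite, possibly misspecified hypothesis class. They sample where the surviving predictions disagree in direction and prove a $\tilde O(T^{-1/2})$ risk bound under a directional margin condition. With a suboptimality gap, they also show earlier stopping than a decision-blind benchmark. Their general rate, however, is that of passive sampling.

Known faster rates impose low-noise conditions, usually with a correctly specified model [3, 4, 5, 6, 7]. Without such conditions, active classification needs order $\varepsilon^{-2}$ labels in the worst case [8, 9], and Hanneke [10] has determined the optimal leading term. For passive learning, even distribution-dependent constants do not permit a faster polynomial rate for thresholds on the line [11].

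We show that the hard instances are unstable. Suppose that every cost vector includes a common offset $z$, such as a vector of tolls or fees. For most $z$, the problem can be solved with about $1/\varepsilon$ labels. The reason is that near-optimal policies which disagree can be merged along a direction in decision space. Their disagreement then forces curvature in a concave function of $z$, and that function cannot be highly curved at most points. Our contributions are as follows.

- For finite pools and classes, we bound the label complexity at every offset by this curvature. Under a Gaussian offset, the expected number of labels is $\tilde O(1/\varepsilon)$ (Theorem 1), and the risk rate is $\tilde O(1/T)$ (Corollary 1).
- For bounded costs, we extend the result to linear predictors and VC classes with unknown marginals. In particular, every VC class can be actively learned with $\tilde O(1/\varepsilon)$ labels as $\varepsilon\to0$, under every distribution, for almost every ratio of misclassification costs (Corollary 2).
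- For an explicitly listed class, we give a polynomial-time design that handles a Gaussian offset with probability $1-\beta$ (Theorem 2).
- For every polytope and a suitably centered Gaussian offset, we show that adaptivity, decision focus, and leaving the class are each necessary for the $1/T$ rate (Theorem 3).

The closest results are of two kinds. The exponents $2/3$ and $1$ arise in binary classification under a Tsybakov condition with the Bayes classifier in the class [6, 7]. We obtain them without either assumption. Bousquet and Zhivotovskiy [12] and Puchkin and Zhivotovskiy [13] obtain agnostic fast rates by giving the learner a discounted abstention action. Our learner has the same actions as its competitors. We borrow their idea, which goes back to Audibert [14], that disagreement among good hypotheses is an opportunity to beat all of them.

Random tie-breaking is familiar from smoothed combinatorial optimization [15], where each decision variable receives its own perturbation. Here all contexts share one. Our merging identity is a vector form of the lattice argument in parametric optimization [16]. Elimination with a new design in each round follows [17].

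### 1.1 Sequential Design with a Cost Offset

Let $\mathcal X$ be a finite pool with known marginal $\mu>0$. Let $\mathcal S\subset\mathbb R^d$ be a polytope with $K$ vertices, scaled to have Euclidean diameter one. An experiment at $x$ returns an independent draw of the cost $c$ given $x$. A decision $w\in\mathcal S$ costs $(c+z)^\top w$, where $z$ is known.

A *policy* is a map $\pi:\mathcal X\to\mathcal S$. For any $v:\mathcal X\to\mathbb R^d$, write
$$\bar v=\mathbb E_x v(x),\qquad R_z(v)=\mathbb E[(c+z)^\top v(x)]=R_0(v)+z^\top\bar v .$$
Given a class $\Pi$ of $N$ policies, the excess risk is
$$\mathcal E_z(\pi)=R_z(\pi)-\min_{\pi'\in\Pi}R_z(\pi').$$
If $\Pi=\{w^*\circ h:h\in\mathcal H\}$, where $w^*$ is the optimization oracle, this is the excess SPO risk of [1, 2] for the cost $c+z$. A policy outside $\Pi$ can have negative excess risk. We bound the positive part $(\mathcal E_z)_+$, so gains at one offset cannot cancel losses at another.

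We call $z$ *$\sigma$-random* if $z\sim\mathcal N(z_0,\sigma^2\mathrm{Id})$ for some $z_0$ and some $\sigma\in(0,1]$, and $z$ is drawn after $\Pi$ and the distribution of $(x,c)$ are fixed. The Gaussian width $\omega=\mathbb E\max_{w\in\mathcal S}g^\top w$, with $g$ standard normal, satisfies $1/3\le\omega\le\min\{\sqrt d,\sqrt{2\ln K}\}$. The letter $C$ denotes universal constants.

## 2 Algorithms and Performance Guarantees

A random offset need not create a gap between hypotheses.

**Example 1.** Let $\mathcal S=[0,1]$, and take two equally likely contexts with mean costs $f_1\approx f_2$. The policies $(1,0)$ and $(0,1)$ differ in risk by $(f_1-f_2)/2$ for every $z$, so choosing between them is always hard. However, one of $(0,0)$ and $(1,1)$ beats both unless $-z$ lies between $f_1$ and $f_2$.

### 2.1 Algorithm: Directionally Augmented Sequential Design

Fix $\varepsilon\in(0,1/2]$ and put $I=\lceil\log_2(1/\varepsilon)\rceil$.

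**Augmentation.** For $u\in\{-1,1\}^d$, let $\pi\wedge_u\pi'$ equal $\pi(x)$ where $u^\top\pi(x)\le u^\top\pi'(x)$, and $\pi'(x)$ elsewhere. Then
$$(\pi\wedge_u\pi')+(\pi'\wedge_{-u}\pi)=\pi+\pi'. \tag{1}$$
Let $\Pi^+$ be the closure of $\Pi$ under these operations, which is a finite set. Let $s(\pi)$ be the fewest leaves in a formula over $\Pi$ that represents $\pi$. Define
$$F_z(\pi)=R_z(\pi)+\varepsilon s(\pi),\qquad V(z)=\min_{\pi\in\Pi^+}F_z(\pi).$$
The function $V$ is concave. With $u$ uniform on $\{-1,1\}^d$, define its *curvature* by
$$\kappa(z)=\sup_{t\ge\varepsilon}\frac{V(z)-\mathbb E_uV(z+tu)}{t^2}.$$

**Sampling rule.** Let $G$ be a set of at least two policies. Start from $p_0\equiv0$. At step $l$, choose $\pi,\pi'\in G$ to maximize $\mathbb E_x\,p_l(x)$, where
$$p_l(x)=\max\{p_{l-1}(x),\ \|\pi(x)-\pi'(x)\|\}.$$
Put $q_i=p_{2^i}$ for $0\le i<I$, put $q_I\equiv1$, and let $b_i=\mathbb E_xq_i(x)$. Define
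$$\lambda_G(x)=\frac{\mu(x)}{I+1}\sum_{i=0}^I\frac{q_i(x)}{b_i},\qquad \Gamma(G)=4(I+1)\sum_{i=0}^I\frac{b_i^2}{2^i}.$$

**Elimination.** Let $F$ be a risk plus a known penalty. The subroutine $\mathrm{Halve}(G,F,r)$ fixes $\pi_0\in G$ and samples from $\lambda_G$. It estimates every $F(\pi)-F(\pi_0)$ to within $r/8$, with total failure probability at most $\delta'$. It then keeps the policies whose estimates are within $r/4$ of the smallest. Appendix A shows that this takes
$$O\big((1+\Gamma(G)/r^2)\log(|G|/\delta')\big) \tag{2}$$
labels. A singleton is returned without sampling, and for it we set $b_i=0$.

> **Algorithm 1** (Directionally Augmented Sequential Design)
>
> **Input:** $z,\varepsilon,\delta$. Set $\delta'=\delta/(I+1)$ and $r=2$.
> 1. Let $G$ consist of the $\pi\in\Pi^+$ for which $z^\top\bar\pi+\varepsilon s(\pi)$ is within $1$ of its minimum.
> 2. While $\varepsilon s(\pi)<r$ for all $\pi\in G$, set $G\leftarrow\mathrm{Halve}(G,F_z,r)$ and $r\leftarrow r/2$.
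> 3. Return any $\hat\pi\in G$ with $\varepsilon s(\hat\pi)\ge r$.

The algorithm stops as soon as one survivor's penalty covers the remaining uncertainty. Until then, all survivors have short formulas, so there are few of them. The only condition on the costs is the following, which holds whenever $\|c\|\le1$.

**Assumption 1 (Second Moments).** For all $x\in\mathcal X$ and $a\in\mathbb R^d$, we have $\mathbb E[(a^\top c)^2\mid x]\le\|a\|^2$.

**Theorem 1 (Stopping Time).** *Suppose that Assumption 1 holds. Let $0<\delta\le\varepsilon\le1/2$ and $L=d+\ln(N/\delta)$. Let $\tau$ be the number of labels used by Algorithm 1.*

1. *For every $z$, we always have $\tau\le CLI/\varepsilon^2$. With probability at least $1-\delta$,*
$$\mathcal E_z(\hat\pi)\le\varepsilon\qquad\text{and}\qquad\tau\le C\,\frac{(1+\kappa(z))\,L\,I^4}{\varepsilon}.$$
2. *If $z$ is $\sigma$-random, then*
$$\mathbb E\tau\le C\,\frac{\omega L I^5}{\sigma\varepsilon}.$$

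The algorithm uses neither $z_0$ nor $\sigma$, and the bound in part 2 does not depend on the size of the pool. Below, $\tilde O$ hides powers of $\log T$.

**Corollary 1 (Risk Bound).** *Suppose that Assumption 1 holds and $z$ is $\sigma$-random. For every $T\ge2$, a sequential design with at most $T$ labels achieves*
$$\mathbb E(\mathcal E_z(\hat\pi))_+=\tilde O\Big(\frac{\omega\,(d+\log N)}{\sigma T}\Big).$$
*Passive sampling achieves $\tilde O\big((\omega/\sigma)^{1/3}((d+\log N)/T)^{2/3}\big)$.*

The sequential bounds also cover an unknown offset. Suppose that $\|c\|\le1$ and experiments reveal only $c+z$. Spend one label $z'=c'+z$, treat it as the offset, and subtract it from all later labels. Given $c'$, the vector $z'$ is $\sigma$-random and independent of the residual labels $c-c'$, whose norms are at most $2$. After rescaling, the bounds apply to the model of [1] with its cost distribution translated by an unknown Gaussian vector.

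The next result concerns ordinary pool-based active learning. The space $\mathcal X$ is arbitrary, $\mu$ is unknown, unlabeled examples are free, and each example has one label. We assume the usual measurability conditions.

**Corollary 2 (Almost Every Offset).** *Suppose that, for some $\nu$, the class $\Pi$ has at most $n^\nu$ restrictions to any $n\ge2$ points. There is a learner with the following property for every distribution with $\|c\|\le1$ and Lebesgue-almost every $z$. Almost surely, for all sufficiently small $\varepsilon=2^{-i}$, it attains excess risk at most $2\varepsilon$ with at most $\varepsilon^{-1}\log_2^8(1/\varepsilon)$ labels.*

For affine predictors on $\mathbb R^p$, with ties broken by a fixed order of the vertices, counting sign patterns gives $\nu=O(dp\log K)$. Binary classification is the case $\mathcal S=[0,1]$ and $c=-y$ with $y\in\{0,1\}$. There, $R_z$ equals, up to a constant, the error with false-positive cost $z$ and false-negative cost $1-z$. Sauer's lemma covers every VC class.

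### 2.2 A Polynomial-Time Design

Algorithm 1 searches $\Pi^+$, which can be exponentially large. The next design eliminates within $\Pi$. When it meets an expensive tie, it examines nearby offsets. Either ties of that type are rare, or another one supplies a policy that is good at $z$.

Given $\sigma$ and $\beta\in(0,1/2]$, set
$$m=\Big\lceil\frac{8dI(I+1)}{\beta}\Big\rceil,\qquad A=\frac{100d^2m(m+1)}{\sigma},\qquad\delta'=\frac{\beta}{2(m+1)(I+2)}.$$
The *spread* of a list of policies is $\mathbb E_x\max_{l,l'}\|\pi_l(x)-\pi_{l'}(x)\|$. For $i<I$, the first $2^i$ pairs chosen by the sampling rule form a list of $2^{i+1}$ policies with spread at least $b_i$.

> **Subroutine** $\mathrm{Probe}(y)$
> 1. Let $G$ consist of the $\pi\in\Pi$ for which $y^\top\bar\pi$ is within $1$ of its minimum. Set $r=2$.
> 2. While $r>\varepsilon$ and $b_i^2\le A2^ir$ for all $i<I$, set $G\leftarrow\mathrm{Halve}(G,R_y,r)$ and $r\leftarrow r/2$. If $r\le\varepsilon$, return any member of $G$ as a *solution*.
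> 3. Otherwise, take the first violating $i$. Put $k=2^{i+1}$ and $D=\sqrt{Akr/2}$. The corresponding list $\pi_1,\dots,\pi_k$ has spread $D'>D$. Let $\pi^0$ be its average.
> 4. For each signed coordinate vector $u$, let $\pi^u(x)$ minimize $u^\top\pi_l(x)$ over the list. Choose $u$ to minimize $u^\top(\bar\pi^u-\bar\pi^0)$, and put $v=(D/D')(\pi^u-\pi^0)$.
> 5. Sample proportionally to $\mu(x)\|v(x)\|$ and estimate $R_y(v)$ to within $kr$, with failure probability at most $\delta'$. If the estimate is at least $2kr$, return the *solution* $\pi^0-v/k$. Otherwise, return the *type* $(r,i,u)$ and the *candidate* $\pi^0+v$.

> **Algorithm 2** (Design with Nearby Offsets)
> 1. Run $\mathrm{Probe}(z)$. If it returns a solution, output that solution.
> 2. Otherwise, compute $t=20dkr/D$ from the returned type. Run $\mathrm{Probe}(z-atu)$ with fresh labels for $a=1,\dots,m$.
> 3. Output the candidate from the first of these $m$ runs that has the same type. If there is none, output any policy.

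**Theorem 2 (Polynomial Time).** *Suppose that Assumption 1 holds and $z$ is $\sigma$-random with $\sigma$ known. With probability at least $1-\beta$ over the offset and the experiments, Algorithm 2 returns a policy with $\mathcal E_z\le\varepsilon$. It always uses at most*
$$C\,\frac{d^5I^8\log(NdI/\beta)}{\beta^3\sigma\varepsilon}$$
*labels. Given the table of decisions $\pi(x)$, its number of arithmetic operations is polynomial in $N$, $|\mathcal X|$, $d$, $1/\varepsilon$, $1/\sigma$, and $1/\beta$.*

### 2.3 Separation from Decision-Blind Design

Call a design *decision-blind* if its choice of experiments does not use $z$. It may use $\mathcal S$, $\Pi$, and all past labels. This includes designs driven by prediction residuals or $\ell_2$ disagreement, since adding $z$ to both predictions and labels changes neither. Call a design *nonadaptive* if it chooses all experiments before seeing labels, possibly using $z$. In both cases, the final policy may depend on $z$ and the data arbitrarily.

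**Theorem 3 (Lower Bounds).** *Let $\mathcal S$ have an edge of length $\ell$. There is a center $z_0$ for which the following holds. Let $z\sim\mathcal N(z_0,\sigma^2\mathrm{Id})$ with $\sigma\in(0,1]$, and let $n\ge1$ and $T\ge n/\sigma^2$ be integers. For each row below, there are a finite pool and a class with $\ln N\le n\ln(5T)$ such that every procedure in that row using $T$ labels satisfies the stated bound for some distribution with $\|c\|\le1$.*

| | Procedures | Lower bound on $\mathbb E(\mathcal E_z)_+$ |
|---|---|---|
| (a) | Any design with output in the convex hull of $\Pi$ | $(\ell/C)\,(n/T)^{1/2}$ |
| (b) | Decision-blind or nonadaptive designs | $(\ell/C)\,\sigma^{-1/3}(n/T)^{2/3}$ |
| (c) | All procedures | $(\ell/C)\,n/(\sigma T)$ |

For each fixed polytope, rows (b) and (c) match Corollary 1 in $T$, $\sigma$, and $n$, up to powers of $\log T$.

**Conclusion.** Under one random cost offset, decision-focused sequential design improves the optimal rate from $T^{-2/3}$ to $T^{-1}$, up to logarithms, however misspecified the model is. We do not guarantee the fast rate at a prescribed offset, which the classical lower bounds rule out. The optimal dependence on $d$ remains open, as does a polynomial-time design with the expected stopping time of Theorem 1.

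## References

[1] B. Wan, M. Liu, P. Grigas, and Z.-J. M. Shen. Decision-focused sequential experimental design: A directional uncertainty-guided approach. NeurIPS MLxOR Workshop, 2025. Full version: arXiv:2602.05340.

[2] A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.

[3] M. Liu, P. Grigas, H. Liu, and Z.-J. M. Shen. Active learning in the predict-then-optimize framework: A margin-based approach. Preprint, 2023.

[4] Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 2022.

[5] A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, and J. Langford. Active learning for cost-sensitive classification. *ICML*, 2017.

[6] R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 2008.

[7] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

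[8] M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

[9] A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. *ICML*, 2009.

[10] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[11] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[12] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

[13] N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.

[14] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[15] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[16] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

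[17] T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

## Appendix A: Estimation and Sampling

For a distribution $\lambda$ on $\mathcal X$, put $\mathrm{var}_\lambda(v)=\sum_x\mu(x)^2\|v(x)\|^2/\lambda(x)$, with $0/0=0$. The first lemma is the standard median-of-means bound.

**Lemma 1.** *Suppose that $\mathrm{var}_\lambda(v)\le\Gamma$ for all $v$ in a finite set $\mathcal V$, and let $\delta'\le1/2$. Then $O((1+\Gamma/a^2)\log(|\mathcal V|/\delta'))$ labels sampled from $\lambda$ estimate all $R_z(v)$ to within $a$, with probability at least $1-\delta'$.*

*Proof.* The term $z^\top\bar v$ is known. For $x\sim\lambda$, the variable $\mu(x)c^\top v(x)/\lambda(x)$ has mean $R_0(v)$, and Assumption 1 bounds its second moment by $\Gamma$. An average of $\lceil4\Gamma/a^2\rceil$ copies is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(|\mathcal V|/\delta')\rceil$ such averages fails with probability at most $\delta'/|\mathcal V|$. ∎

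**Lemma 2.** *For all $\pi,\pi'\in G$, we have $\mathrm{var}_{\lambda_G}(\pi-\pi')\le\Gamma(G)\le8(I+1)$.*

*Proof.* Let $Y(x)=\|\pi(x)-\pi'(x)\|\le1$. The increments $\mathbb E(p_l-p_{l-1})$ are nonincreasing, because each is the largest available gain and $p_l$ increases. Hence
$$\mathbb E(Y-p_l)_+\le\mathbb E(p_{l+1}-p_l)\le\mathbb Ep_l/l .$$
Also $\mathbb EY\le b_0$. With $q_{-1}=0$, it follows that $\mathbb E(Y-q_{i-1})_+\le2b_i/2^i$ for $0\le i\le I$. Telescoping gives
$$Y^2=\sum_{i=0}^I\big[\min(Y,q_i)^2-\min(Y,q_{i-1})^2\big]\le2\sum_{i=0}^Iq_i\,(Y-q_{i-1})_+ .$$
Multiply by $\mu/\lambda_G$, use $\mu q_i/\lambda_G\le(I+1)b_i$, and take the expectation under $\mu$. This proves the first inequality. The second follows from $b_i\le1$. ∎

These lemmas give (2). When its estimates are accurate, Halve retains every minimizer of $F$ over $G$. Every retained policy is then within $r/8+r/4+r/8=r/2$ of the minimum.

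## Appendix B: Proofs of Theorem 1 and Its Corollaries

**Lemma 3 (Disagreement Forces Curvature).** *Let $r\ge\varepsilon$ and $k=2^i$. Suppose that $\pi_1,\dots,\pi_k\in\Pi^+$ satisfy $F_z(\pi_l)\le V(z)+r$ and $\varepsilon s(\pi_l)\le r$. Then their spread $D$ satisfies*
$$D^2\le64\,\kappa(z)\,(i+1)kr .$$

*Proof.* Let $\mathrm{gap}(\pi)=F_z(\pi)-V(z)$, which is nonnegative on $\Pi^+$. Both merged policies in (1) have size at most $s(\pi)+s(\pi')$. Since $R_z$ is linear,
$$\mathrm{gap}(\pi\wedge_u\pi')+\mathrm{gap}(\pi'\wedge_{-u}\pi)\le\mathrm{gap}(\pi)+\mathrm{gap}(\pi')+\varepsilon s(\pi)+\varepsilon s(\pi').$$
We may drop the second term on the left.

Fix $u$ and combine the $k$ policies with $\wedge_u$ along a balanced binary tree. By induction, a node of height $j$ has $\varepsilon s\le2^jr$ and gap at most $(j+1)2^jr$. The root $\pi^u$ therefore has gap at most $B:=(i+1)kr$. It also satisfies $u^\top\pi^u(x)=\min_lu^\top\pi_l(x)$.

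For uniform signs, $\mathbb E(u^\top a)^4\le3\|a\|^4$, so Hölder's inequality gives $\mathbb E|u^\top a|\ge\|a\|/\sqrt3$. Thus
$$\mathbb E_u\min(u^\top w,u^\top w')=-\tfrac12\mathbb E_u|u^\top(w-w')|\le-\tfrac14\|w-w'\|.$$
Applying this to the farthest pair at each $x$ yields $\mathbb E_u[u^\top\bar\pi^u]\le-D/4$. For every $t>0$,
$$\mathbb E_uV(z+tu)\le\mathbb E_u\big[F_z(\pi^u)+t\,u^\top\bar\pi^u\big]\le V(z)+B-tD/4 .$$
If $D>0$, take $t=8B/D$, which is at least $\varepsilon$ because $D\le1$. Then $\kappa(z)\ge B/t^2=D^2/(64B)$. ∎

**Lemma 4 (Average Curvature).** *If $z$ is $\sigma$-random, then $\mathbb E\kappa(z)\le6I\omega/\sigma$.*

*Proof.* Let $\Psi_t(z)=V(z)-\mathbb E_uV(z+tu)$. As a function of $t\ge0$, it is nonnegative, convex, and zero at zero, so it is nondecreasing. Since $V$ is a minimum of affine functions with slopes in $\mathcal S$,
$$V(y+a)\ge V(y)+\min_{w\in\mathcal S}a^\top w. \tag{3}$$

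Let $g$ be standard normal, let $u$ be its vector of signs, and put $\alpha=1/\mathbb E|g_1|<\sqrt2$. Then $\mathbb E[\alpha g\mid u]=u$, so Jensen's inequality gives $\mathbb E_uV(z+tu)\ge\mathbb E_gV(z+t\alpha g)$. Together with (3), this shows that $\Psi_t(z)\le2t\omega$.

Next, $z+t\alpha g$ has the law of $z_0+\sigma'g$, where $\sigma'=\sqrt{\sigma^2+\alpha^2t^2}\le\sigma+t^2/\sigma$. By (3),
$$\mathbb E\Psi_t(z)\le\mathbb E\big[V(z_0+\sigma g)-V(z_0+\sigma'g)\big]\le(\sigma'-\sigma)\omega\le t^2\omega/\sigma .$$
Splitting the supremum into $t\ge1$ and the intervals $[2^{-j},2^{1-j}]$ gives
$$\kappa(z)\le2\omega+\sum_{j=1}^I4^j\,\Psi_{2^{1-j}}(z).$$
The expectation is at most $2\omega+4I\omega/\sigma$. ∎

**Proof of Theorem 1.** A round runs only when $r>\varepsilon$, so there are at most $I+1$ rounds. All estimates are therefore accurate with probability at least $1-\delta$. Call this the good event.

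*Correctness.* Assumption 1 gives $|R_0(\pi-\pi')|\le1$ for any two policies. The initial set thus contains every minimizer of $F_z$, and its members satisfy $F_z\le V(z)+2$. On the good event, $G$ continues to contain the minimizers, and $F_z\le V(z)+r$ on $G$. At termination,
$$R_z(\hat\pi)\le V(z)+r-\varepsilon s(\hat\pi)\le V(z)\le\min_\Pi R_z+\varepsilon .$$

*Labels.* There are at most $4^{j-1}$ binary trees with $j$ leaves. Hence there are at most $(2^{d+2}N)^j$ formulas with at most $j$ leaves. When a round runs, all survivors have size below $r/\varepsilon$, so $\log(|G|/\delta')\le CLr/\varepsilon$. By (2), the round costs at most
$$\frac{CL}{\varepsilon}\Big(r+\frac{\Gamma(G)}{r}\Big). \tag{4}$$
Summing (4) with $\Gamma(G)\le8(I+1)$ gives the deterministic bound.

On the good event, Lemma 3 applies to every list from $G$. For $i<I$, it gives $b_i^2\le64\kappa(z)(i+2)2^{i+1}r$. Also $b_I^2/2^I\le\varepsilon<r$. Therefore $\Gamma(G)\le CI^3(1+\kappa(z))r$, and summing (4) proves part 1.

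For part 2, apply Lemma 4 and use $\omega/\sigma\ge1/3$. The complement of the good event contributes at most $C\delta LI/\varepsilon^2\le CLI/\varepsilon$. ∎

**Proof of Corollary 1.** Let $J=\lceil\log_2T\rceil$ and $\delta=1/(2T)$. For $i=1,\dots,J$, run Algorithm 1 with accuracy $2^{-i}$. Let $\tau_i$ be the number of labels that this run requires, and abort it before it exceeds $T/J$. Return the output of the most accurate completed run. If none completes, return a minimizer of $z^\top\bar\pi$ over $\Pi$, whose excess risk is at most $1$.

Every output of Algorithm 1 lies in its initial set, so its excess risk is at most $2$. If the last completed run has index $i<J$, then run $i+1$ was aborted. Consequently,
$$\mathbb E(\mathcal E_z)_+\le\frac{J+1}{T}+\sum_{i=1}^J2^{1-i}\min\Big\{1,\frac{J\,\mathbb E\tau_i}{T}\Big\}. \tag{5}$$
By Theorem 1, this is at most $C\omega LJ^7/(\sigma T)$.

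For passive sampling, replace $\lambda_G$ by $\mu$ and $\Gamma(G)$ by $\max_{\pi,\pi'\in G}\mathbb E_x\|\pi-\pi'\|^2$. This quantity is at most the largest spread of a pair, which Lemma 3 bounds by $16\sqrt{\kappa(z)r}$ on the good event. Now (4) and Lemma 4 give $\mathbb E\tau_i\le CL\sqrt{J\omega/\sigma}\,2^{3i/2}$. Then (5) is at most $C(JL\sqrt{J\omega/\sigma}/T)^{2/3}$. ∎

**Proof of Corollary 2.** For $\varepsilon=2^{-i}$, draw $n=\varepsilon^{-5}$ examples with hidden labels. Run Algorithm 1 with $\delta=\varepsilon$ on the uniform distribution over their indices. The labels in this problem are deterministic, so each is purchased at most once. Extend the output to $\mathcal X$ using a shortest formula for it.

Take $z$ standard normal and independent of the pools. Since $N\le n^\nu$, Theorem 1 gives $\mathbb E\tau=O(i^6/\varepsilon)$ for fixed $d$ and $\nu$. Hence $\Pr(\tau>i^8/\varepsilon)=O(i^{-2})$. By Borel–Cantelli and Fubini, for almost every $z$, almost surely all sufficiently late runs meet the label bound and have empirical excess risk at most $\varepsilon$.

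Fix such a $z$. Membership in the initial set implies $s(\hat\pi)\le(2+\|z\|)/\varepsilon$, which is eventually at most $\varepsilon^{-2}$. Formulas of this size have at most $(2^{d+2}n^\nu)^{\varepsilon^{-2}}$ restrictions to $n$ points. After subtracting a fixed point of $\mathcal S$ from all decisions, their losses are bounded by $1+\|z\|$.

The standard growth-function bound shows that, with probability at least $1-\varepsilon$, their empirical and true risks differ uniformly by
$$O\Big((1+\|z\|)\sqrt{\varepsilon^{-2}(d+\nu\log n)/n}\Big)=o(\varepsilon).$$
A second application of Borel–Cantelli completes the proof. ∎

## Appendix C: Proof of Theorem 2

*Feasibility.* At each $x$, both $\pi^0+v$ and $\pi^0-v/k$ are convex combinations of the $\pi_l(x)$, so both are policies. Summing $u^\top(\pi^0(x)-\pi^u(x))$ over the $2d$ signed coordinate vectors gives the sum of the coordinate ranges of the list at $x$. This is at least the diameter of the list at $x$, while $\|\pi^u(x)-\pi^0(x)\|$ is at most that diameter. Therefore
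$$u^\top\bar v\le-\frac{D}{2d},\qquad\mathbb E_x\|v(x)\|\le D<1. \tag{6}$$

*Cost.* Whenever Probe calls Halve, we have $\Gamma(G)\le CI^2Ar$. In step 5, the variance bound is $D^2$, and $D^2/(kr)^2\le A/\varepsilon$. By Lemma 1, each probe uses $O(I^2A\log(N/\delta')/\varepsilon)$ labels. Multiplying by $m+1$ gives the stated bound. The sampling rule takes at most $1/\varepsilon$ greedy steps over $N^2$ pairs, so the running time is polynomial.

With probability at least $1-\beta/2$, all estimates are accurate. We assume this in the next two steps.

*Solutions.* Throughout $\mathrm{Probe}(y)$, every member of $G$ has $\mathcal E_y\le r$. So a solution from step 2 has $\mathcal E_y\le\varepsilon$, and in step 3 we have $\mathcal E_y(\pi^0)\le r$. If step 5 returns a solution, then $R_y(v)\ge kr$, and hence $\mathcal E_y(\pi^0-v/k)\le0$. If it returns a candidate, then $R_y(v)\le3kr$.

*Candidates.* Fix a type, which determines $r,k,D,u$, and $t$. Let $\pi_y$ minimize $R_y$ over $\Pi$, with fixed tie-breaking, and put $\phi(y)=u^\top\bar\pi_y$. Adding the optimality inequalities at two offsets shows that $\phi$ is nonincreasing in direction $u$. Its range lies in an interval of length one. Define
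$$H(z)=\phi(z-(m+1)tu)-\phi(z)\ge0 .$$

Suppose that the probe at $y=z-atu$ returns this type with candidate $\pi^0+v$. Let $y'=y-tu$. Since $\pi^0$ is an average of members of $\Pi$,
$$R_{y'}(\pi^0-\pi_{y'})\ge0,\qquad R_y(\pi^0-\pi_{y'})\le r.$$
Subtracting gives $u^\top\bar\pi^0\le\phi(y')+r/t\le\phi(z)+H(z)+r/t$. Using (6),
$$\begin{aligned}\mathcal E_z(\pi^0+v)&=R_y(\pi^0-\pi_z)+R_y(v)+at\,u^\top(\bar\pi^0-\bar\pi_z+\bar v)\\&\le r+3kr+ar+at\Big(H(z)-\frac D{2d}\Big).\end{aligned}$$
If $H(z)\le D/(4d)$, the last term is at most $-5akr$, so the excess risk is at most zero.

*Remaining failures.* For each type that can occur, two events remain to be bounded. We use $t=40dD/A$ and the fact that translating $z$ by a vector of length $h$ changes its law by at most $h/(2\sigma)$ in total variation.

The first event is $H(z)>D/(4d)$. Since $\mathbb EH\le(m+1)t/(2\sigma)$, Markov's inequality bounds its probability by $80d^2(m+1)/(\sigma A)=0.8/m$.

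The second event is that $\mathrm{Probe}(z)$ returns the type and none of the other $m$ probes does. Let $p(y)$ be the probability that $\mathrm{Probe}(y)$ returns the type. Given $z$, this event has probability
$$Q(z)=p(z)\prod_{a=1}^m\big(1-p(z-atu)\big).$$
Consider independent probes at all points $z+jtu$ with $j\in\mathbb Z$. For $j=0,\dots,m$, the events "probe $j$ has the type and its $m$ predecessors do not" are disjoint. Thus $\sum_{j=0}^mQ(z+jtu)\le1$ for every $z$. Taking expectations and using the total variation bound gives
$$\mathbb EQ(z)\le\frac1{m+1}+\frac{mt}{2\sigma}\le\frac{1.2}{m}.$$

There are at most $2dI(I+1)$ types. These events therefore have total probability at most $4dI(I+1)/m\le\beta/2$. ∎

## Appendix D: Proof of Theorem 3

We use the standard testing step of Assouad's method. Suppose that the labels at one context lie in $\{-1,1\}$ and have mean $a+\gamma\xi$, where $|a|+\gamma\le1/2$ and $\xi$ is an independent uniform sign. If the design spends an expected $\tau$ labels there, every randomized guess of $\xi$ errs with probability at least
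$$\tfrac12\big(1-\sqrt{3\gamma^2\tau}\big). \tag{7}$$
Indeed, one label has KL divergence at most $6\gamma^2$ in either direction. Condition on all other parameters, apply the chain rule and Pinsker's inequality in both directions, and average using Jensen's inequality.

First take $\mathcal S=[0,1]$ and $z_0=0$. A fractional decision can be read as a randomized guess. We bound the risk averaged over a prior, which implies the same bound for some distribution.

*Row (a).* Use $2n$ equally likely contexts $(l,1)$ and $(l,2)$, for $l\le n$, with mean costs $\gamma\xi_l$ and $0$. Set $\gamma=\sqrt{n/(12T)}$. Let $\Pi$ consist of the $2^n$ policies that choose $1$ at one context of each pair and $0$ at the other. Every policy in its convex hull has $\bar\pi=1/2$, so the offset cancels. Each wrong guess costs $\gamma/(2n)$. By (7) and Jensen's inequality, the average error probability is at least $1/4$. The risk is therefore at least $\gamma/8$.

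*Rows (b) and (c).* For an integer $M\ge1$, put $\gamma=\sigma/(8M)$. Use equally likely contexts $(l,j)$ with $1\le l\le n$ and $1\le j\le2M$. Draw $j_0$ uniformly from $\{0,\dots,M-1\}$, draw independent signs $\xi_{l,j}$, and let the labels have means
$$f(l,j)=\big(2(j-j_0)-1+\xi_{l,j}\big)\gamma\in[-1/2,1/2].$$
Let $\Pi$ consist of the $(2M+1)^n$ policies that, for each $l$, choose $1$ on an initial segment of the indices $j$ and $0$ elsewhere. Since $f$ is nondecreasing in $j$, the pointwise optimal policy lies in $\Pi$ for every $z$. The excess risk is thus a sum of nonnegative terms.

Let $B_i=[(2i-\frac32)\gamma,(2i-\frac12)\gamma]$ for $1\le i\le M$. These intervals lie in $[0,\sigma/4]$ and have total length $\sigma/8$. The density of $-z$ on them is at least $1/(3\sigma)$. At the cost of a factor $1/24$, we may therefore take $-z$ uniform on their union.

When $-z\in B_i$, call the $n$ contexts $(l,i+j_0)$ *critical*. At a critical context, $f+z$ has sign $\xi_{l,i+j_0}$ and magnitude at least $\gamma/2$. Let $\bar\tau$ be the expected total number of labels spent at critical contexts. Apply (7) given $z$ and $j_0$, and average. Whenever $\bar\tau\le n/(12\gamma^2)$, we obtain
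$$\mathbb E(\mathcal E_z)_+\ge\frac1{24}\cdot\frac{\gamma}{4M}\cdot\frac14=\frac{\sigma}{3072M^2}. \tag{8}$$
In particular, (8) holds if $\bar\tau\le nM^2/\sigma^2$.

Every design has $\bar\tau\le T$. Taking $M=\lceil(\sigma^2T/n)^{1/2}\rceil$ proves row (c).

For a decision-blind design, $i$ is uniform and independent of $j_0$ and the chosen experiments. For a nonadaptive design, $j_0$ is uniform and independent of $i$ and the chosen experiments. In both cases $\bar\tau\le T/M$. Taking $M=\lceil(\sigma^2T/n)^{1/3}\rceil$ proves row (b). Both choices satisfy $2M+1\le5T$.

*General polytopes.* Let $[w_0,w_1]$ be an edge of length $\ell$ with unit direction $e$. Multiply the scalar labels by $e$, and identify the decisions $0$ and $1$ with $w_0$ and $w_1$. Excess risks of policies on this edge are $\ell$ times those of the scalar problem with offset $e^\top z$. This proves row (a).

For the other rows, let $z_0$ be a large multiple of a cost vector whose set of minimizers is exactly this edge. Then $e^\top z\sim\mathcal N(0,\sigma^2)$ is independent of the orthogonal component $z^\perp$. With probability at least $3/4$, we have $\|z^\perp-z_0\|\le2\sqrt d$. If the multiple is large enough, then on this event and for $|e^\top z|\le1$, every vertex off the edge costs more than $w_0$ at every context. Moving the weight of those vertices to $w_0$ can only reduce the risk. The scalar argument then applies given $z^\perp$, and yields (8) multiplied by $3\ell/4$. ∎
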